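\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\Ubar}{\overline{\mathbb U}}
\newcommand{\Id}{\mathrm{Id}}

\title{Short proofs of the effective polydisc Nullstellensatz\\ for zero-dimensional ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stabilizing a multidimensional ($n$D) system amounts to finding, in a polynomial ideal $I$ attached to the plant, a polynomial that is stable, i.e., has no zero in the closed unit polydisc. We consider zero-dimensional ideals $I\subset\Q[z_1,\ldots,z_n]$ whose variety misses the polydisc. When $I$ is radical, Bouzidi, Cluzeau, Moroz and Quadrat proved that a stable element of $I$ can be computed exactly by correcting an approximate factorization. We give a simpler proof that such an element can be computed, which needs neither radicality nor the approximation of any root. If $\chi_N$ is the characteristic polynomial of multiplication by $q_N=z_1^N/2+\cdots+z_n^N/2^n$ modulo $I$, then $\chi_N(q_N)$ lies in $I$ and is stable for all large $N$. One inequality between rational numbers tells us when to stop. We also prove the theorem of Bouzidi et al.\ in its original form, with a product formula in place of its error estimates. Both constructions are illustrated on an example.
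\end{abstract}

\noindent\emph{Keywords:} $n$D systems, stabilization, stable polynomials, zero-dimensional ideals.

\section{Introduction}\label{sec:intro}

Multidimensional ($n$D) systems describe signals that evolve in several independent directions. The fractional representation approach turns their stabilization by feedback into a question about polynomials. Call a polynomial \emph{stable} if it has no zero in
$$\Ubar^n=\{z\in\C^n \mid |z_k|\leqslant 1 \text{ for } k=1,\ldots,n\}.$$
The reduced minors $p_1,\ldots,p_r$ of a fractional representation of the plant generate an ideal $I$, with complex variety $V(I)$. Internal stabilizability is equivalent to $V(I)\cap\Ubar^n=\emptyset$, and a controller can then be built from a stable polynomial $s=\sum_i u_i\,p_i$ (see \citealp{xu,lin}). Throughout, the $p_i$ have rational coefficients and $I$ is \emph{zero-dimensional}, i.e., $V(I)$ is finite. The latter condition always holds for 2D plants.

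The existence of $s$ is the polydisc Nullstellensatz of \citet{bridges}; see \citet{pink} for analytic routes to it. To compute $s$ when $n=2$, \citet{xu} multiply the stable factors of two elimination polynomials. These factors are irrational in general, and rounding them takes the product out of $I$. \citet{bcmq} overcame this for radical zero-dimensional ideals. Their main theorem (Theorem~7 there) says that an explicit correcting term brings the rounded product back into $I$, and that the result is stable at a suitable precision. The construction uses a univariate representation, root isolation and interval arithmetic. The proof bounds the coefficients of the correcting term, and the algorithm stops by means of a stability test in $n$ variables.

Our first contribution is a proof that $s$ can be computed exactly which uses none of these tools and does not assume $I$ radical (Theorem~\ref{thm:exact}). It rests on one observation: the polynomials
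\begin{equation}\label{eq:q}
q_N=\frac{z_1^N}{2}+\frac{z_2^N}{4}+\cdots+\frac{z_n^N}{2^n}
\end{equation}
have modulus less than $1$ on $\Ubar^n$ and tend to infinity at every other point. For large $N$, the single polynomial $q_N$ therefore sends the polydisc into the unit disc and all of $V(I)$ outside it. Nothing is left to factor, and the Cayley--Hamilton theorem supplies $s$.

This $s$ is not the polynomial of \citet{bcmq}. Our second contribution is therefore a short proof of their theorem itself, for their polynomial and under their hypotheses (Theorem~\ref{thm:corrected}). The correcting term contains a Euclidean quotient, which we write as a product of divided differences. The theorem then follows without any estimate. The two proofs are independent of each other, and neither uses a result of \citet{bcmq} or the polydisc Nullstellensatz.

Several ingredients have earlier sources. Separating moduli by high powers is the idea of the Dandelin--Graeffe method, and \citet{bishop} used high powers to lower the number of functions that define an analytic polyhedron. \citet{purbhoo} used them, through cyclic resultants, to produce polynomials with one dominant term; our stopping criterion is a case of his lopsidedness test. \citet[Lemma~4.1]{pink} uses the powers $(z/a)^m$ for a single point $a$ outside the disc. In stabilization, commuting matrices attached to $I$ appear in \citet{bfm}, and cyclic resultants are combined with linear programming in \citet{cmq}. (These last two papers are cited from memory; we could not consult them.) We have not met the use of \eqref{eq:q} elsewhere.

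Section~\ref{sec:prelim} collects the standard algebra that we need. Sections~\ref{sec:exact} and~\ref{sec:corrected} contain the two proofs, and Section~\ref{sec:example} works through an example.

\section{Preliminaries on zero-dimensional ideals}\label{sec:prelim}

Write $z=(z_1,\ldots,z_n)$ and let $I=\langle p_1,\ldots,p_r\rangle\subset\Q[z]$ be zero-dimensional. We assume $I\neq\Q[z]$, since otherwise $s=1$ will do. We use two textbook facts \citep[Chapters~2, 4 and~5]{clo}.
\begin{itemize}
\item The space $\Q[z]/I$ has finite dimension $d$. A Gr\"obner basis computation gives a basis of it and the matrices $M_1,\ldots,M_n\in\Q^{d\times d}$ of multiplication by $z_1,\ldots,z_n$. It also expresses any given element of $I$ in the form $\sum_i u_i\,p_i$.
\item If $I$ is radical, then $V(I)$ has $d$ points, and every polynomial of $\Q[z]$ that vanishes on $V(I)$ lies in $I$. This is needed only in Section~\ref{sec:corrected}.
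\end{itemize}
The matrices $M_k$ commute, and $p(M)=p(M_1,\ldots,M_n)$ is the matrix of multiplication by $p\in\Q[z]$. Hence $p(M)=0$ if and only if $p\in I$. The next lemma is classical, its second half being usually attributed to Stickelberger.

\begin{lemma}\label{lem:char}
Let $q\in\Q[z]$ and $\chi(x)=\det(x\,\Id-q(M))\in\Q[x]$. Then $\chi(q)\in I$, and each root of $\chi$ equals $q(\alpha)$ for some $\alpha\in V(I)$.
\end{lemma}

\begin{proof}
The Cayley--Hamilton theorem gives $\chi(q(M))=0$, so $\chi(q)\in I$. Triangularize the commuting matrices $M_k$ in a common basis over $\C$, and let $\alpha\in\C^n$ collect their $i$th diagonal entries. For every polynomial $p$, the $i$th diagonal entry of $p(M)$ is $p(\alpha)$. Taking $p\in I$ shows that $\alpha\in V(I)$, and taking $p=q$ gives the roots of $\chi$.
\end{proof}

\section{An exact stabilization algorithm}\label{sec:exact}

For $N\geqslant1$, with $q_N$ as in \eqref{eq:q}, put
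$$\chi_N(x)=\det\Big(x\,\Id-\sum_{k=1}^n2^{-k}M_k^N\Big)=c_0+c_1\,x+\cdots+c_d\,x^d,\qquad s_N=\chi_N(q_N).$$
The coefficients $c_m$ are rational numbers that depend on $N$.

\begin{theorem}\label{thm:exact}
Let $I\subsetneq\Q[z]$ be a zero-dimensional ideal, radical or not, with $V(I)\cap\Ubar^n=\emptyset$. Then $s_N\in I$ for every $N$. The inequality
\begin{equation}\label{eq:test}
|c_0|>|c_1|+\cdots+|c_d|
\end{equation}
holds for all large $N$, and $s_N$ is stable whenever it holds.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:char} gives $s_N\in I$. On $\Ubar^n$ we have $|q_N|<1$, so \eqref{eq:test} implies $|s_N|\geqslant|c_0|-|c_1|-\cdots-|c_d|>0$ there.

Let $\alpha\in V(I)$, let $R=\max_k|\alpha_k|>1$, and let $j$ be the first index with $|\alpha_j|=R$. For $k<j$ we have $\alpha_k^N/R^N\to0$ as $N\to\infty$, hence
$$\frac{|q_N(\alpha)|}{R^N}\geqslant 2^{-j}-\sum_{k=j+1}^n2^{-k}-o(1)=2^{-n}-o(1).$$
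Thus $|q_N(\alpha)|\to\infty$. Since $V(I)$ is finite, Lemma~\ref{lem:char} shows that the $d$ roots $\lambda_1,\ldots,\lambda_d$ of $\chi_N$ all tend to infinity. So $\chi_N(x)/c_0=\prod_i(1-x/\lambda_i)$ tends to $1$ coefficientwise, and \eqref{eq:test} holds for all large $N$.
\end{proof}

By Theorem~\ref{thm:exact}, the following procedure stops and is correct. All its operations take place in $\Q$.

\begin{algorithm}[h]
\caption{\texttt{StableByPowers}}\label{algo}
\textbf{Input:} $p_1,\ldots,p_r\in\Q[z]$ generating a proper zero-dimensional ideal $I$ with $V(I)\cap\Ubar^n=\emptyset$.

\textbf{Output:} A stable $s\in\Q[z]$ and $u_1,\ldots,u_r\in\Q[z]$ with $s=\sum_iu_i\,p_i$.

\smallskip
$\diamond$ Compute $M_1,\ldots,M_n$ from a Gr\"obner basis of $I$, and set $N:=1$;

$\diamond$ \textbf{While} $\chi_N$ fails \eqref{eq:test} \textbf{do} $N:=2\,N$;

$\diamond$ \textbf{Return} $s:=\chi_N(q_N)$ and its cofactors $u_i$.
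\end{algorithm}

\begin{remark}
The weights in \eqref{eq:q} prevent cancellation between coordinates of equal modulus. Without them, $z_1^N+z_2^N$ would vanish at $(2,-2)$ for every odd $N$.
\end{remark}

\section{A short proof for the symbolic-numeric algorithm}\label{sec:corrected}

We first restate the construction of \citet[Section~4]{bcmq}. Here $I$ is radical and zero-dimensional, with $V(I)\cap\Ubar^n=\emptyset$. It comes with a \emph{univariate representation} \citep{rouillier}. This consists of a rational linear form $\ell=\sum_k a_k\,z_k$, a squarefree polynomial $f=\prod_{i=1}^d(t-\gamma_i)\in\Q[t]$ and a tuple $g=(g_1,\ldots,g_n)\in\Q[t]^n$ of degrees less than $d$, such that $\ell$ and $g$ are mutually inverse bijections between $V(I)$ and $\{\gamma_1,\ldots,\gamma_d\}$. Set
$$I_r=\langle f(t),\,z_1-g_1(t),\ldots,z_n-g_n(t)\rangle .$$

A \emph{choice of precision $\epsilon$} assigns to each root $\gamma_i$ an index $k_i$ and a point $w_i\in\C$ with
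$$|g_{k_i}(\gamma_i)|>1,\qquad |w_i-\gamma_i|\leqslant\epsilon .$$
Such an index exists because $g(\gamma_i)\in V(I)$ lies outside $\Ubar^n$. In \citet{bcmq}, $w_i$ is the midpoint of an isolating box of width at most $\epsilon$, and interval arithmetic certifies that $|g_{k_i}|>1$ on that box. Their data are thus a choice in this sense. Put
$$\tilde f(t)=\prod_{i=1}^d(t-w_i),\qquad \tilde s(z)=\prod_{i=1}^d\big(z_{k_i}-g_{k_i}(w_i)\big),$$
and let $\tilde h(t)$ be the quotient in the Euclidean division of $\tilde s(g(t))$ by $\tilde f(t)$.

Below, ideals are extended to the field $K$ generated by the coefficients of $\tilde f$ and $\tilde s$. One obtains $K=\Q$ by taking the $w_i$ in $\Q(\sqrt{-1})$, with $w_j=\overline{w_i}$ and $k_j=k_i$ whenever $\gamma_j=\overline{\gamma_i}$, for then conjugation permutes the factors of both products. This can be done at every precision, since $f$ and $g$ have real coefficients.

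The next statement contains Theorem~7 of \citet{bcmq}, which asserts stability for some $\epsilon>0$.

\begin{theorem}\label{thm:corrected}
Let $I\subsetneq\Q[z]$ be a radical zero-dimensional ideal with $V(I)\cap\Ubar^n=\emptyset$. For every choice, the polynomial
$$s(t,z)=\tilde s-\tilde h\,(\tilde f-f)$$
lies in $I_r$, and $s(\ell(z),z)$ lies in $I$. There is $\epsilon_0>0$ such that $s(\ell(z),z)$ is stable for every choice of precision $\epsilon\leqslant\epsilon_0$.
\end{theorem}

\begin{proof}
The $i$th factor of $\tilde s(g(t))$ is divisible by $t-w_i$. So the division is exact, and
\begin{equation}\label{eq:h}
\tilde h=\prod_{i=1}^d\frac{g_{k_i}(t)-g_{k_i}(w_i)}{t-w_i}
\end{equation}
is a polynomial in $t$ and $w=(w_1,\ldots,w_d)$. Hence $s=\big(\tilde s(z)-\tilde s(g(t))\big)+\tilde h\,f\in I_r$. The substitution $t=\ell(z)$ turns the generators of $I_r$ into polynomials that vanish on $V(I)$. These lie in the radical ideal $I$, so $s(\ell(z),z)\in I$.

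There are finitely many possible tuples $(k_1,\ldots,k_d)$, so we may fix one. By \eqref{eq:h}, $S(w,z)=s(\ell(z),z)$ is a polynomial in $(w,z)$. At $w=\gamma=(\gamma_1,\ldots,\gamma_d)$ we have $\tilde f=f$, so
$$S(\gamma,z)=\prod_{i=1}^d\big(z_{k_i}-g_{k_i}(\gamma_i)\big),$$
which has no zero in $\Ubar^n$. Since $S$ is continuous and $\Ubar^n$ is compact, $S(w,\cdot)$ has no zero in $\Ubar^n$ for all $w$ close enough to $\gamma$.
\end{proof}

In particular, a loop that lets $\epsilon$ tend to $0$ and tests $s(\ell(z),z)$ for stability at each step must stop. This is the termination property required by the algorithm of \citet{bcmq}.

\begin{remark}
The polynomial of Theorem~\ref{thm:corrected} has degree at most $d^2$. That of Theorem~\ref{thm:exact} has degree $d\,N$, and $N$ grows as $V(I)$ approaches the polydisc. We make no claim about running times. Both theorems assume $V(I)\cap\Ubar^n=\emptyset$; a test for this condition is given in \citet[Section~3]{bcmq}.
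\end{remark}

\section{An example}\label{sec:example}

We take the example of \citet{bcmq}, namely $p_1=z_1^2-2\,z_1-2$ and $p_2=z_1+z_2-2$, whose common zeros are $(1\pm\sqrt3,\,1\mp\sqrt3)$. In the basis $(1,z_1)$ of $\Q[z]/I$,
$$M_1=\begin{pmatrix}0&2\\1&2\end{pmatrix},\qquad M_2=\begin{pmatrix}2&-2\\-1&0\end{pmatrix}.$$
Algorithm~\ref{algo} first finds $\chi_1=x^2-\frac32\,x+\frac38$, which fails \eqref{eq:test}. It then finds $\chi_2=x^2-6\,x+\frac{33}4$, which passes because $\frac{33}4>7$. The output satisfies
$$16\,s_2=(2\,z_1^2+z_2^2-12)^2-12=(3\,v+4)\,p_1+(z_2-z_1+2)\,v\,p_2,$$
where $v=2\,z_1^2+z_2^2+2\,z_1-14$. As a check, the middle expression has modulus at least $9^2-12=69$ on $\Ubar^2$.

For Theorem~\ref{thm:corrected}, take $\ell=z_1$, $f=t^2-2\,t-2$ and $g=(t,\,2-t)$, with $w=(-\frac12,\,3)$ and $(k_1,k_2)=(2,1)$. Formula \eqref{eq:h} gives $\tilde h=-1$, and
$$s(\ell(z),z)=\Big(z_2-\frac52\Big)(z_1-3)+\frac{1-z_1}{2}=(z_1-3)(z_2-3)-1 .$$
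This is the polynomial found by \citet{bcmq}. Its modulus is at least $3$ on $\Ubar^2$.

\begin{thebibliography}{99}

\bibitem[Bishop(1961)]{bishop}
E.~Bishop. Mappings of partially analytic spaces. \emph{Amer. J. Math.}, 83:209--242, 1961.

\bibitem[Bisiacco et~al.(1989)]{bfm}
M.~Bisiacco, E.~Fornasini and G.~Marchesini. 2D systems feedback compensation: an approach based on commutative linear transformations. \emph{Linear Algebra Appl.}, 121:135--150, 1989.

\bibitem[Bouzidi et~al.(2017)]{bcmq}
Y.~Bouzidi, T.~Cluzeau, G.~Moroz and A.~Quadrat. Computing effectively stabilizing controllers for a class of $n$D systems. \emph{20th IFAC World Congress}, Toulouse, 2017. arXiv:1801.04982.

\bibitem[Bridges et~al.(2004)]{bridges}
D.~Bridges, R.~Mines, F.~Richman and P.~Schuster. The polydisk Nullstellensatz. \emph{Proc. Amer. Math. Soc.}, 132:2133--2140, 2004.

\bibitem[Cluzeau et~al.(2025)]{cmq}
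T.~Cluzeau, G.~Moroz and A.~Quadrat. Towards the computation of stabilizing controllers of multidimensional systems. Conference paper, 2025.

\bibitem[Cox et~al.(2015)]{clo}
D.~Cox, J.~Little and D.~O'Shea. \emph{Ideals, Varieties, and Algorithms}. 4th edition, Springer, 2015.

\bibitem[Lin(1998)]{lin}
Z.~Lin. Feedback stabilizability of MIMO $n$-D linear systems. \emph{Multidimens. Syst. Signal Process.}, 9:149--172, 1998.

\bibitem[Pink(2016)]{pink}
R.~Pink. The strong Nullstellensatz for certain normed algebras. arXiv:1603.01439, 2016.

\bibitem[Purbhoo(2008)]{purbhoo}
K.~Purbhoo. A Nullstellensatz for amoebas. \emph{Duke Math. J.}, 141:407--445, 2008. arXiv:math/0603201.

\bibitem[Rouillier(1999)]{rouillier}
F.~Rouillier. Solving zero-dimensional systems through the rational univariate representation. \emph{Appl. Algebra Engrg. Comm. Comput.}, 9:433--461, 1999.

\bibitem[Xu et~al.(1994)]{xu}
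L.~Xu, O.~Saito and K.~Abe. Output feedback stabilizability and stabilization algorithms for 2D systems. \emph{Multidimens. Syst. Signal Process.}, 5:41--60, 1994.

\end{thebibliography}

\end{document}
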